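# A Short Proof of Oracle Efficiency for Local Linear Confidence Bands with Dense Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Liu, Shao and Yang (2014) studied $n$ random curves observed with noise on a dense, equally spaced grid. Under conditions on smoothness, the bandwidth and Gaussian approximation, they showed that the local linear estimator of the mean is uniformly within $o_p(n^{-1/2})$ of the average of the true curves. They deduced a simultaneous confidence band, expressed through the true covariance function. We give a short, self-contained proof of these results under assumptions implied by theirs. The proof rests on one deterministic inequality, obtained by summation by parts, which bounds a local linear fit by the block sums of its data. Dominated convergence and a union bound then finish the argument. No formula for the smoothing weights, discretization of the domain or entropy bound is needed.

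**Keywords** Confidence band; Functional data; Local linear smoothing; Oracle efficiency; Summation by parts.

**Mathematics Subject Classification** Primary 62G08, 62G15; secondary 62G20.

## 1. Introduction

Functional data are samples of curves, each recorded at finitely many points and usually with error; see Ramsay and Silverman (2005). When the points are dense, one hopes to estimate the mean curve as accurately as if the curves were known exactly. This property is called oracle efficiency. If it holds in the supremum norm, a confidence band for the average of the true curves carries over to the estimator.

Cao et al. (2012) established oracle efficiency for splines, and Song et al. (2014) for local linear smoothing. The proof of Song et al. expands the inverse of the local moment matrix and studies three smoothed terms separately. It couples the principal component scores with Gaussian variables, using a lemma of Cao et al. It controls the noise on an auxiliary grid and then interpolates between the grid points.

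Related limit theorems are known for Hölder continuous trajectories. Degras (2009) used a functional central limit theorem from empirical process theory and required $Nh^2\to\infty$, where $N$ is the grid size and $h$ the bandwidth. Degras (2011) required only $Nh/\log N\to\infty$ when the errors are Gaussian. Berger et al. (2023) obtained optimal rates and a central limit theorem for general linear smoothers and multivariate designs. They verify size and Lipschitz conditions on the weights and apply Dudley's entropy bound. Hölder continuity of the trajectories is not among the assumptions of Song et al.

This paper proves both theorems of Song et al. and their corollary by a shorter route. The least squares residuals are orthogonal to the fitted line. Summing this one identity by parts bounds the fit by sums of consecutive observations. The bound handles the bias, the random curves and the noise together, both in the interior and at the boundary. Since there are at most $N^2$ such sums, a union bound suffices for the noise.

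The ingredients are classical. Reducing a kernel average to increments of a partial sum process is a device of Mack and Silverman (1982) and Härdle et al. (1988). Li and Hsing (2010) used it for functional data with a random design, obtaining the dense rate $(\log n/n)^{1/2}$. The Riemann sum bound for the local design is standard (Tsybakov, 2009, Sec. 1.6). The union bound over blocks is the easy half of the law of Erdős and Rényi (1970). Our argument that the Gaussian supremum has no atoms follows an idea of Ylvisaker (1968). The contribution here is the short proof obtained by combining these ideas, and every step specific to the problem is proved below.

Section 2 gives the model and the theorems, and Sec. 3 reduces oracle efficiency to three propositions. All proofs are in the Appendix. The estimator is unchanged, so we refer to Song et al. for implementation and numerical results.

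## 2. Model and Main Results

Let $x_j=j/N$. The observations are

$$Y_{ij}=\xi_i(x_j)+\sigma(x_j)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N,$$

where $E\varepsilon_{ij}=0$ and $E\varepsilon_{ij}^2=1$. The $\xi_i$ are independent and identically distributed (iid) processes on $[0,1]$, with mean $m$, covariance $G$ and Karhunen–Loève representation

$$\xi_i(x)=m(x)+\sum_{k=1}^{\kappa}\xi_{ik}\phi_k(x),\qquad G(x,x')=\sum_{k=1}^{\kappa}\phi_k(x)\phi_k(x'),\qquad \kappa\le\infty .$$

The score sequences $(\xi_{ik})_k$ are iid over $i$. Within each sequence the scores are uncorrelated, with mean 0 and variance 1.

Averages over $i$ are written $\bar Y_{\cdot j}$, $\bar\varepsilon_{\cdot j}$ and $\bar\xi_{\cdot k}$. We write $\|f\|_\infty$ for the supremum norm on $[0,1]$ and $\omega(f,h)=\sup_{|x-x'|\le h}|f(x)-f(x')|$. The infeasible estimator is

$$\bar m=n^{-1}\sum_{i=1}^n\xi_i=m+\Delta,\qquad \Delta=\sum_{k=1}^{\kappa}\bar\xi_{\cdot k}\phi_k. \tag{2.1}$$

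The local linear estimator is $\hat m(x)=\hat a$, where $(\hat a,\hat b)$ minimizes

$$\sum_{i=1}^n\sum_{j=1}^N\{Y_{ij}-a-b(x_j-x)\}^2K\Big(\frac{x_j-x}{h}\Big). \tag{2.2}$$

Limits are taken as $n\to\infty$, with $N$ and $h$ depending on $n$. The assumptions are as follows.

**(B1)** $m\in C^2[0,1]$, and $\sigma$ is bounded.

**(B2)** $N=O(n^\theta)$ for some $\theta>0$, $nh^4\to0$, and $Nh/\log n\to\infty$.

**(B3)** $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.

**(B4)** Each $\phi_k$ is continuous, $\sum_k\|\phi_k\|_\infty<\infty$, and $\inf_xG(x,x)>0$.

**(B5)** There are iid $N(0,1)$ variables $Z_{ij}$ such that $\max_{j\le N}\big|n^{-1/2}\sum_{i=1}^n(\varepsilon_{ij}-Z_{ij})\big|=o_p(1)$.

Each assumption follows from the one with the same number among (A1)–(A5) of Song et al. (2014). For (B1)–(B4) we have only dropped clauses, or weakened Hölder and Lipschitz continuity. Inequality (2.4) in their (A5) shows that the maximum in (B5) exceeds $C_1n^{\rho-1/2}$ with probability less than $C_2n^{-\gamma_2}$, where $\rho<1/2$ and $\gamma_2>1$. Thus the results below contain theirs at full strength.

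We also allow the following alternative to (B5).

**(B5′)** The $\varepsilon_{ij}$ are independent, and $\sup_{n,i,j}E|\varepsilon_{ij}|^\nu<\infty$ for some $\nu>2+2\theta$.

Let $Z_1,Z_2,\dots$ be iid $N(0,1)$, and put

$$\zeta(x)=G(x,x)^{-1/2}\sum_{k=1}^{\kappa}Z_k\phi_k(x).$$

Under (B4), this series and the series for $\xi_i$ converge uniformly almost surely, because the expected supremum norms of their terms are summable. Also, $G$ is continuous. Hence $\zeta$ is a continuous centered Gaussian process whose covariance is the correlation function of $\xi_1$. For $\alpha\in(0,1)$, let $Q_{1-\alpha}$ satisfy $P(\|\zeta\|_\infty\le Q_{1-\alpha})=1-\alpha$, and let $z_{1-\alpha/2}$ be the standard normal quantile of order $1-\alpha/2$.

**Theorem 1.** *Under (B4), for every $\alpha\in(0,1)$,*

$$P\Big\{\sup_{x\in[0,1]}n^{1/2}|\bar m(x)-m(x)|\,G(x,x)^{-1/2}\le Q_{1-\alpha}\Big\}\to1-\alpha,$$

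*and, for every $x\in[0,1]$,*

$$P\big\{n^{1/2}|\bar m(x)-m(x)|\,G(x,x)^{-1/2}\le z_{1-\alpha/2}\big\}\to1-\alpha .$$

**Theorem 2.** *Under (B1)–(B4) and either (B5) or (B5′),*

$$n^{1/2}\|\hat m-\bar m\|_\infty=o_p(1).$$

**Remark 1.** The case (B5′) is an addition, and is not needed to recover the results of Song et al. It shows that strong approximation can be avoided altogether for independent errors. For comparison, their sufficient condition (A5′) asks for more than $4+2\theta$ moments of the errors and more than four moments of the scores. Here the scores need only two moments.

**Corollary 1.** *Under the assumptions of Theorem 2, the band*

$$\hat m(x)\pm n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha},\qquad x\in[0,1],$$

*covers $m$ simultaneously with probability tending to $1-\alpha$. For each fixed $x$, the interval $\hat m(x)\pm n^{-1/2}G(x,x)^{1/2}z_{1-\alpha/2}$ covers $m(x)$ with probability tending to $1-\alpha$.*

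As in Song et al., the corollary is stated with the true $G$ and $Q_{1-\alpha}$.

## 3. Decomposition

We decompose the data before smoothing them. For fixed $x$, set

$$y_j=\bar Y_{\cdot j}-\bar m(x)-m'(x)(x_j-x).$$

By (2.1),

$$y_j=\{m(x_j)-m(x)-m'(x)(x_j-x)\}+\{\Delta(x_j)-\Delta(x)\}+\sigma(x_j)\bar\varepsilon_{\cdot j}. \tag{3.1}$$

The first two terms are small for every $x_j$ near $x$. The third becomes small when averaged over neighboring indices. Call a set of consecutive integers in $\{1,\dots,N\}$ a *block*, and define

$$T_n=\frac1{Nh}\max_{I}\Big|\sum_{j\in I}\sigma(x_j)\bar\varepsilon_{\cdot j}\Big|,$$

where $I$ ranges over blocks with at most $3Nh$ elements.

**Proposition 1.** *Assume (B1) and (B3). There is a constant $C_K$, depending only on $K$, such that if $h\le1/2$ and $Nh\ge C_K$, then $\hat m$ is uniquely defined on $[0,1]$ and*

$$\|\hat m-\bar m\|_\infty\le3C_K\big\{\|m''\|_\infty h^2+\omega(\Delta,h)+T_n\big\}. \tag{3.2}$$

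**Proposition 2.** *Under (B4), if $h\to0$, then $n^{1/2}E\,\omega(\Delta,h)\to0$.*

**Proposition 3.** *Under (B1), (B2) and either (B5) or (B5′), $n^{1/2}T_n=o_p(1)$.*

Inequality (3.2) holds for every realization of the data, and its right side involves the kernel only through $C_K$. The two probabilistic propositions therefore do not refer to the estimator at all.

## Appendix

### A.1. Preliminaries

For $x\in[0,1]$, put $u_j=(x_j-x)/h$, and let $W$ be the block $\{j:|u_j|\le1\}$.

**Lemma A.1.** *Under (B3) there is a constant $C_K\ge1$ with the following property. Let $h\le1/2$, $Nh\ge C_K$, $x\in[0,1]$ and $y\in\mathbb R^N$. Then $\sum_jK(u_j)\{y_j-p(u_j)\}^2$ has a unique minimizer $p$ among affine functions, and*

$$|p(0)|\le\frac{C_K}{Nh}\max_{\text{blocks }I\subset W}\Big|\sum_{j\in I}y_j\Big|.$$

*Proof.* For $q(u)=a+bu$, write $\|q\|=|a|+|b|$, and let $J$ be $(0,1]$ or $[-1,0)$. There are constants $c,V>0$, depending only on $K$, such that

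$$\int_JKq^2\ge c\|q\|^2,\qquad \mathrm{TV}(Kq)\le V\|q\|,\qquad \mathrm{TV}(Kq^2\mathbf 1_J)\le V\|q\|^2,$$

where TV is total variation on $\mathbb R$. The first bound holds because $\int_JK=1/2$, so that $\int_JKq^2$ is a positive definite form in $(a,b)$. The other two hold because $K$ has bounded variation and vanishes outside $[-1,1]$. Take $C_K=\max(1,2V/c)$.

Choose $J=(0,1]$ if $x\le1/2$, and $J=[-1,0)$ otherwise. Since $h\le1/2$, the points $u_1,\dots,u_N$ include every point in $J$ of the lattice $\{(j/N-x)/h:j\in\mathbb Z\}$, whose mesh is $1/(Nh)$. A Riemann sum differs from the integral by at most the mesh times the total variation. Therefore

$$\sum_jK(u_j)q(u_j)^2\ge(cNh-V)\|q\|^2\ge\tfrac12cNh\|q\|^2. \tag{A.1}$$

In particular, the minimizer $p$ exists and is unique.

Write $W=\{r,\dots,s\}$ and $S_j=y_r+\dots+y_j$. Put $g_j=K(u_j)p(u_j)$ for $j\in W$, and $g_{s+1}=0$. The residuals are orthogonal to $p$ with respect to the weights $K(u_j)$. This and summation by parts give

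$$\sum_jK(u_j)p(u_j)^2=\sum_{j=r}^sg_jy_j=\sum_{j=r}^s(g_j-g_{j+1})S_j\le V\|p\|\max_{j\in W}|S_j|. \tag{A.2}$$

Comparing (A.1) with (A.2), we obtain $|p(0)|\le\|p\|\le C_K(Nh)^{-1}\max_{j\in W}|S_j|$. □

### A.2. Proof of Proposition 1

Minimizing (2.2) is the same as fitting a line to the averages $\bar Y_{\cdot j}$ with weights $K(u_j)$. Subtracting an affine function from the data subtracts it from the fit. Hence Lemma A.1, applied to the data (3.1), has $p(0)=\hat m(x)-\bar m(x)$.

A block $I\subset W$ has at most $2Nh+1\le3Nh$ elements. For $j\in I$, the first two terms of (3.1) are bounded in absolute value by $\|m''\|_\infty h^2$ and $\omega(\Delta,h)$. Thus

$$\frac1{Nh}\Big|\sum_{j\in I}y_j\Big|\le3\|m''\|_\infty h^2+3\,\omega(\Delta,h)+T_n .$$

The right side does not depend on $x$ or $I$, which proves (3.2). □

### A.3. Proof of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Since $n^{1/2}\bar\xi_{\cdot k}$ has mean 0 and variance 1, we have $E|n^{1/2}\bar\xi_{\cdot k}|\le1$. Hence

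$$n^{1/2}E\,\omega(\Delta,h)\le\sum_k\omega(\phi_k,h).$$

Each term tends to 0 and is at most $2\|\phi_k\|_\infty$. The sum tends to 0 by dominated convergence. □

*Proof of Theorem 1.* Let $\Gamma=\sum_kZ_k\phi_k$. Truncate the series for $n^{1/2}\Delta$ and $\Gamma$ at $k\le L$. By the multivariate central limit theorem, the first truncated series converges in distribution to the second in $C[0,1]$. Each remainder has expected supremum norm at most $\sum_{k>L}\|\phi_k\|_\infty$. So, for every bounded 1-Lipschitz function $F$ on $C[0,1]$,

$$\limsup_n|EF(n^{1/2}\Delta)-EF(\Gamma)|\le2\sum_{k>L}\|\phi_k\|_\infty .$$

Letting $L\to\infty$ shows that $n^{1/2}\Delta$ converges in distribution to $\Gamma$. Consequently $n^{1/2}\Delta(x)G(x,x)^{-1/2}$ converges in distribution to $\zeta$ in $C[0,1]$. The pointwise assertion follows because $\zeta(x)\sim N(0,1)$. The uniform assertion follows once we know that $\|\zeta\|_\infty$ has no atoms.

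Since $G(x,x)>0$, at every $x$ some $\phi_k$ is nonzero. By continuity and compactness, $[0,1]$ is a finite union of closed intervals $J$, on each of which some $\phi_k$ has no zero. Given the $Z_l$ with $l\ne k$, both $\max_J\zeta$ and $\max_J(-\zeta)$ are strictly monotone functions of $Z_k$, so neither has an atom. The variable $\|\zeta\|_\infty$ always equals one of these finitely many maxima, so it has no atom either. □

### A.4. Proof of Proposition 3

By scaling, we may assume $|\sigma|\le1$. Fix $t\in(0,1]$. There are at most $N^2$ blocks, and (B2) gives $\log N=o(Nh)$.

*Under (B5).* The variables $U_j=n^{-1/2}\sum_iZ_{ij}$ are iid $N(0,1)$. Replacing $n^{1/2}\bar\varepsilon_{\cdot j}$ by $U_j$ changes $n^{1/2}T_n$ by at most $3\max_j|n^{1/2}\bar\varepsilon_{\cdot j}-U_j|=o_p(1)$. For a block with at most $3Nh$ elements, $\sum_{j\in I}\sigma(x_j)U_j$ is centered normal with variance at most $3Nh$. Hence

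$$P\Big\{\max_I\Big|\sum_{j\in I}\sigma(x_j)U_j\Big|>tNh\Big\}\le2N^2\exp(-t^2Nh/6)\to0 .$$

*Under (B5′).* We use Bernstein's argument in place of the normal tail bound. Let $M$ bound $E|\varepsilon_{ij}|^\nu$, and put

$$\eta_{ij}=n^{-1/2}\sigma(x_j)\varepsilon_{ij}\mathbf 1\{|\varepsilon_{ij}|\le n^{1/2}\}.$$

The probability that some $|\varepsilon_{ij}|$ exceeds $n^{1/2}$ is at most $MNn^{1-\nu/2}\to0$. Outside that event, $n^{1/2}\sigma(x_j)\bar\varepsilon_{\cdot j}=\sum_i\eta_{ij}$ for all $j$.

We have $|\eta_{ij}|\le1$, $E\eta_{ij}^2\le1/n$ and $|E\eta_{ij}|\le Mn^{-\nu/2}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$E\exp(\pm t\eta_{ij}/6)\le\exp\{t^2/(36n)+Mn^{-\nu/2}/6\}.$$

Each sum below has at most $3nNh$ independent terms. Markov's inequality and the union bound therefore give

$$P\Big\{\max_I\Big|\sum_{j\in I}\sum_{i=1}^n\eta_{ij}\Big|>tNh\Big\}\le2N^2\exp\{-Nh(t^2/12-Mn^{1-\nu/2})\}\to0. \qquad\square$$

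### A.5. Proof of Theorem 2 and Corollary 1

By (B2), $h\to0$ and $Nh\to\infty$, so (3.2) holds for large $n$. Multiply it by $n^{1/2}$. The first term on the right tends to 0 because $nh^4\to0$. The other two are $o_p(1)$ by Propositions 2 and 3. This proves Theorem 2.

Since $\inf_xG(x,x)>0$, replacing $\bar m$ by $\hat m$ changes each statistic in Theorem 1 by $o_p(1)$. Their limits, $\|\zeta\|_\infty$ and $|\zeta(x)|$, have no atoms, so Slutsky's theorem gives Corollary 1. □
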